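# Pose Graph Optimization over Planar Unit Dual Quaternions: Worst-Case Gauss–Newton Complexity with Logarithmically Many Poses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warke et al. proposed a Riemannian trust-region algorithm for planar pose graph optimization with correlated noise. They bound the number of iterations needed to reach gradient norm $\varepsilon$ by a multiple of $G/\varepsilon^2$ plus a logarithmic term, where $G$ is the initial optimality gap. We show that the order $G/\varepsilon^2$ is attained on small, well-conditioned pose graphs. For each fixed $\delta\in(0,1]$ and all small $\varepsilon$, we construct an adversarial instance with $O(\delta^{-1}\log(1/\varepsilon))$ poses, bounded measurements, and information eigenvalues in $[10^{-2},10^2]$. Its odometry initialization has $G\ge\varepsilon^\delta$, and from there the algorithm needs at least $10^{-8}G/\varepsilon^2$ iterations. So do the Gauss–Newton, Levenberg–Marquardt and dogleg methods. Conversely, on all $N$-pose instances with such bounded data and bounded initial translations, the trust-region algorithm stops within $(N\log(1/\varepsilon))^{O(N)}/\varepsilon$ iterations. Its worst-case exponent therefore changes from $1$ to $2$ at $N\approx\log(1/\varepsilon)$, up to a $\log\log(1/\varepsilon)$ factor.

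## I. Introduction

Pose graph optimization (PGO) estimates a robot's trajectory from noisy measurements of relative poses. It is a nonlinear least-squares problem, and most solvers treat it with some form of the Gauss–Newton method.

Warke, Ramos, Ganesh, Brink and Hale [1] formulate planar PGO over planar unit dual quaternions (PUDQs), allowing rotational and translational noise to be correlated. They apply a Riemannian trust-region (RTR) method with a Gauss–Newton model. Their Theorem 3, derived from [2], states that from any initialization $X_0$ the gradient norm falls below $\varepsilon$ within $O\big((F(X_0)-F^\star)/\varepsilon^2+\log(1/\varepsilon)\big)$ iterations.

However, there is reason to suspect that this bound is loose. It holds for general smooth functions, whereas a PGO objective is a sum of terms of one fixed, piecewise analytic form. On a fixed analytic function with bounded sublevel sets, even gradient descent needs only $o(1/\varepsilon)$ iterations [3].

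In this paper, we determine how far the bound can be improved. We work with *tame* instances, whose measurements and information eigenvalues are bounded by absolute constants and whose initial translations are $O(N)$. The contributions are:

- We construct tame instances with $O(\delta^{-1}\log(1/\varepsilon))$ poses and gap at least $\varepsilon^\delta$ on which RTR, started from odometry, needs $\Omega\big((F(X_0)-F^\star)/\varepsilon^2\big)$ iterations. Here $\delta$ is fixed and $\varepsilon$ is small. The count is exponential in the number of poses. It applies to every method whose steps do not overshoot the Gauss–Newton model.
- We prove that RTR needs at most $(N\log(1/\varepsilon))^{O(N)}/\varepsilon$ iterations on tame instances with $N$ poses. For $\delta<1$, our instances are thus as small as possible up to a $\log\log(1/\varepsilon)$ factor.
- We repair a step in the analysis of [1]. The objective has corners, so its gradient is not Lipschitz, but a one-sided inequality recovers the $\varepsilon^{-2}$ bound on tame instances.

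The closest lower bounds concern general function classes. Sharpness of $\varepsilon^{-2}$ is known for particular methods on specially interpolated functions [4], [5]. It is known for all first-order methods in high dimension [6] and, recently, in fixed dimension [7]. Lower bounds for general nonlinear systems appear in [8]. These works design the objective freely, and their examples are not pose graphs. For PGO itself, [9] and [10] study basins of attraction and [11] studies local minima. We know of no earlier iteration lower bound of this order for PGO.

Our construction borrows two ideas. Repeated multiplication of an angle produces an exponentially long valley, as in Nesterov's Chebyshev–Rosenbrock function, analyzed in [12]. The accuracy of the trapezoidal rule on periodic functions [13] makes the valley almost flat. Our upper bound uses Yomdin's quantitative Sard theorem [14], in a form that we prove by the talweg method of D'Acunto and Kurdyka [15].

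Section II gives preliminaries and Section III states the problem. Section IV describes the construction. Sections V and VI prove the lower and upper bounds, and Section VII concludes.

## II. Preliminaries

### A. Planar unit dual quaternions

We write the PUDQ $[\cos\phi,\sin\phi,\operatorname{Re}d,\operatorname{Im}d]^\top$ as $\mathbf x=(\phi,d)$, with $d\in\mathbb C$. Here $\phi$ is half the rotation angle and $|d|$ is half the length of the translation. The group operations of [1] become

$$(\phi,d)\boxplus(\phi',d')=(\phi+\phi',\,e^{i\phi}d'+e^{-i\phi'}d),\qquad(\phi,d)^{-1}=(-\phi,-d).\tag{1}$$

The metric inherited from $\mathbb R^4$ is Euclidean in $(\phi,\operatorname{Re}d,\operatorname{Im}d)$. All norms and derivatives refer to these coordinates.

### B. Logarithm and exponential maps

Let $\langle\phi\rangle\in(-\pi/2,\pi/2]$ denote $\phi$ reduced modulo $\pi$. The maps of [1] are (see Appendix A)

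$$\operatorname{Log}(\phi,d)=\frac{[\sin\phi,\operatorname{Re}d,\operatorname{Im}d]^\top}{\operatorname{sinc}\langle\phi\rangle},\qquad\operatorname{Exp}_{(\phi,d)}(\sigma,s)=(\phi+\sigma,\ d\cos\sigma+s\operatorname{sinc}\sigma).\tag{2}$$

### C. The objective and its branches

A pose graph has poses $X=(\mathbf x_1,\dots,\mathbf x_N)$, with $N\ge2$, and a set $\mathcal E$ of ordered pairs of distinct indices. The set $\mathcal E$ contains the odometry edges $(i,i+1)$. Each edge has a measurement $\tilde{\mathbf z}_{ij}$ and an information matrix $\Omega_{ij}\succ0$. The anchor $\mathbf x_1=(0,0)$ is fixed. The objective is

$$F(X)=\frac12\sum_{(i,j)\in\mathcal E}\mathbf e_{ij}^\top\Omega_{ij}\mathbf e_{ij},\qquad\mathbf e_{ij}=\operatorname{Log}(\tilde{\mathbf z}_{ij}^{-1}\boxplus\mathbf x_i^{-1}\boxplus\mathbf x_j),$$

and $F^\star$ is its minimum. Replacing a pose $\mathbf x$ by $-\mathbf x=(\phi+\pi,-d)$ only negates some residuals, so it does not change $F$.

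Let $\psi_{ij}$ be the half-angle of the argument of $\operatorname{Log}$. For $p\in\mathbb Z^{\mathcal E}$, the *branch* $F_p$ is obtained by replacing each $\langle\psi_{ij}\rangle$ with $\psi_{ij}-p_{ij}\pi$. It is analytic where all $|\psi_{ij}-p_{ij}\pi|<\pi$. Since $\operatorname{sinc}$ is even, and positive and decreasing on $[0,\pi)$, on that domain

$$F\le F_p.\tag{3}$$

A branch is *active* at $X$ if $\psi_{ij}-p_{ij}\pi=\langle\psi_{ij}\rangle$ on every edge. The gradient $g(X)$ and the Gauss–Newton matrix $H(X)=\sum(D\mathbf e_{ij})^\top\Omega_{ij}D\mathbf e_{ij}$ are those of the active branch. The odometry residuals are local coordinates, so $H\succ0$.

## III. Problem Formulation

An instance is a pose graph together with an initialization $X_0$. We call it **tame** if:

- every measurement has $|d|\le1$;
- every $\Omega_{ij}$ has its eigenvalues in $[10^{-2},10^2]$;
- every pose of $X_0$ has $|d|\le N$.

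The *odometry initialization* is given by $\mathbf x_{i+1}=\mathbf x_i\boxplus\tilde{\mathbf z}_{i,i+1}$. For it, the third condition follows from the first by (1).

We recall the RTR algorithm of [1]. Iteration $k$ applies truncated conjugate gradients (tCG) [16] to the model

$$\hat m_k(S)=F(X_k)+g_k^\top S+\tfrac12S^\top H_kS,\qquad\|S\|\le\Delta_k.$$

Let $\rho_k$ be the ratio of actual to predicted decrease at $\operatorname{Exp}_{X_k}(S)$. The step is accepted if $\rho_k>\rho'$, where $0<\rho'<1/4$. The radius is divided by $4$ if $\rho_k<1/4$. It is doubled, up to a cap $\bar\Delta$, if $\rho_k>3/4$ and $\|S\|=\Delta_k$. The algorithm stops when $\|g_k\|\le\varepsilon$.

**Problem 1.** Fix $\rho'$, $\Delta_0$ and $\bar\Delta$. Determine $K(N,\varepsilon)$, the largest number of RTR iterations over tame instances with at most $N$ poses.

Our lower bound covers more than RTR. A **Gauss–Newton sequence** is any sequence satisfying

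$$X_{k+1}=\operatorname{Exp}_{X_k}(S_k),\qquad S_k^\top H_kS_k\le-g_k^\top S_k.\tag{4}$$

The inequality says that the step does not pass the minimizer of the model along its own ray. The steps satisfying it form a convex set. This set contains $0$, the minimizer of $\hat m_k$ over any subspace, and $-(H_k+D)^{-1}g_k$ for any $D\succeq0$.

Since $H_k\succ0$, a tCG step is a convex combination of two conjugate gradient iterates, which are subspace minimizers. A rejected step is $S_k=0$. Hence RTR generates a Gauss–Newton sequence. So do full and damped Gauss–Newton, Levenberg–Marquardt, and dogleg.

## IV. Construction Description

We build a gear train with $n+1$ stages. The state of stage $l$ is a complex number $h_l$, and each stage turns three times as fast as the previous one. A weak torque acts on stage $0$. To release it, a descent method must turn stage $n$ through an angle of order $3^n$. All pose angles stay small throughout, and only the phases of the $h_l$ rotate.

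### A. Parameters

For $\varepsilon\in(0,1)$ and integers $m,n\ge2$, set

$$r=\varepsilon^{8/m},\qquad N=2(n+1)(m+2)+1,\qquad\Gamma=20\sqrt m\,3^nr\varepsilon.$$

We assume that, for a sufficiently large absolute constant $C_0$,

$$r\le N^{-C_0},\qquad3^n\varepsilon\le r^4.\tag{5}$$

We write $\tilde O(x)$ for a quantity bounded by $N^Cx$, where $C$ is absolute and independent of $C_0$. A quantity $\tilde O(r^c)$ with fixed $c>0$ is called *negligible*. The choice of $C_0$ makes it smaller than any required constant or power of $1/N$. By (5), $m>32$, $\varepsilon\le r^4$ and $\Gamma=\tilde O(r^5)$.

### B. Springs, struts and links

We always join two poses by both edges $(i,j)$ and $(j,i)$, with the *same* measurement and information matrix. There are two kinds of pair.

- A **spring** with weight $w$ and offset $\zeta$ has measurement $(\zeta,0)$ and $\Omega=wI$.
- A **strut** with strength $\kappa\in[4,6]$ has measurement $(0,1)$ and
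$$\mathbf e^\top\Omega\mathbf e=(30-\kappa)e_0^2+45e_1^2+(e_2-e_0)^2.$$

Define $q(y)=45\,(y^2/\sin^2y-1-y^2/3)=3y^4+O(y^6)$. Its Taylor coefficients are nonnegative, as follows from $\sin^{-2}y=\sum_{j\in\mathbb Z}(y-j\pi)^{-2}$. Thus $q$ is convex and $q(y)\ge3y^4$ on $(-\pi,\pi)$.

**Lemma 1.** *Let $\mathbf x_i^{-1}\boxplus\mathbf x_j=(\psi,\eta)$. If $|\psi|+|\zeta|\le\pi/2$, a spring contributes $w(\psi^2+\zeta^2)+T_{ij}$ to $F$. If $|\psi|\le\pi/2$, a strut contributes $45-\kappa\psi^2+q(\psi)+T_{ij}$. In both cases $T_{ij}$ is a positive definite quadratic form in $\eta$ with coefficients analytic in $\psi$. For a spring, $T_{ij}\ge w|\eta|^2$.*

*Proof:* See Appendix A. ∎

A strut therefore has negative rotational stiffness. The correlation between $e_0$ and $e_2$ cancels the term linear in $\eta$ exactly.

A **site** $v$ is a pair of poses $v^\pm$, whose half-angles we write as $u_v\pm y_v/2$. A **link** $(w,J)$ between sites $v$ and $v'$ consists of four springs. The two joining poses of equal sign have weight $w+J$, and the other two have weight $w-J$. Their $\psi^2$ terms sum to

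$$4w(u_v-u_{v'})^2+w(y_v^2+y_{v'}^2)-2Jy_vy_{v'}.\tag{6}$$

Positive weights thus give couplings of either sign.

### C. The pose graph

Each stage $l=0,\dots,n$ has two *hub* sites $(l,\mathrm{re})$ and $(l,\mathrm{im})$, and $m$ *spoke* sites $(l,j)$ with $0\le j<m$. Set $h_l=24(y_{l,\mathrm{re}}+iy_{l,\mathrm{im}})$ and $h_{n+1}=0$. Define

$$W_l(\theta)=\operatorname{Re}\big(e^{i\theta}h_l-\tfrac16e^{3i\theta}h_{l+1}\big),\qquad W_s=W_l(2\pi j/m)\quad\text{for the spoke }s=(l,j).$$

Then $W_s=\sum_vb_{sv}y_v$, where $|b_{sv}|\le24$ for the hub sites of stage $l$ and $|b_{sv}|\le4$ for those of stage $l+1$.

Let $\tau=1/288$ and $a_l=1+\frac1{1152}[l>0]+\frac18[l=n]$, where brackets denote indicators. We will realize the function

$$\Phi(y)=\sum_s\big(\tau(y_s-W_s)^2+q(y_s)\big)+m\sum_la_l(r^4-2r^2|h_l|^2)+\frac{\Gamma}{r^2}(\operatorname{Re}h_0)^2.\tag{7}$$

The last term is the *drive*. The edges are as follows.

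1. Every free pose has a spring of weight $2$ to the anchor. These springs contribute $4u_v^2+y_v^2$ for each site.
2. A spoke $s$ of stage $l$ has a link $(w_v,\tau b_{sv})$ to each hub site $v$ of stage $l$. If $l<n$, it also has a link $(1/36,\tau b_{sv})$ to each hub site of stage $l+1$.
3. List the hub sites by stage, followed by the spokes by stage. Cyclically consecutive sites have a link $(1,0)$. Since $n\ge2$, no link is repeated.
4. The two poses of each spoke $s$ are joined by a strut of strength $\kappa_s$.

Number the anchor first, then all $v^+$ in the listed order, then all $v^-$. Consecutive poses are joined by springs, which supply the odometry edges. Only these springs have nonzero offsets. The offsets will be $O(r)$, and they are chosen in Section IV-D.

Let $\mathcal U$ be the set on which every $|\phi_i|\le\pi/8$.

**Lemma 2.** *There are $w_v\in[0.9,1]$ and $\kappa_s\in[4,6]$, independent of the offsets, such that on $\mathcal U$*

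$$F=F_c+A(u)+\Phi(y)+T(\phi,d).\tag{8}$$

*Here $F_c$ is a constant and $A\ge4\|u\|^2$ is a quadratic form. The term $T\ge2\|d\|^2$ is a quadratic form in $d$ with coefficients analytic in $\phi$. All information eigenvalues lie in $[1/72,45]$.*

*Proof:* Apply Lemma 1 and (6), noting that each $\eta$ is linear in $d$ by (1). The anchor springs give the lower bounds on $A$ and $T$. The terms $q(y_s)$ and $-2\tau y_sW_s$ agree with (7), so it remains to match the coefficients of the squares.

Averaging over the $m$ angles gives

$$\tau\sum_sW_s^2=m\sum_l\big(1+\tfrac1{36}[l>0]\big)(y_{l,\mathrm{re}}^2+y_{l,\mathrm{im}}^2).\tag{9}$$

For a hub site $v$ of stage $l$, (7) therefore requires the coefficient $m+\frac m{36}[l>0]+\tilde O(r^2)$. The graph supplies $mw_v+\frac m{36}[l>0]+3$. Equating the two determines $w_v=1-3/m+\tilde O(r^2)\in[0.9,1]$.

For a spoke of stage $l$, take $\kappa_s=w_{l,\mathrm{re}}+w_{l,\mathrm{im}}+\frac1{18}[l<n]+3-\tau\in[4,6]$.

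All spring weights then lie in $[1/72,2]$, and all strut eigenvalues lie in $[1/2,45]$. ∎

### D. Initialization

For small $t$, let $y^*(t)$ minimize the convex function $\tau(y-t)^2+q(y)$ over $|y|<\pi$, and let $E(t)$ be the minimum. By the implicit function theorem, both are analytic near $0$, and

$$y^*(t)=t+O(t^3),\qquad E(t)=3t^4+O(t^6),\qquad E'(t)=2\tau(t-y^*(t)).$$

Minimizing (7) over the spokes and omitting the drive leaves

$$\Psi(h)=\sum_sE(W_s)+m\sum_la_l(r^4-2r^2|h_l|^2).$$

The coefficient $1/6$ in $W_l$ is chosen to give the following identity, derived in Appendix A:

$$\frac3m\sum_{j=0}^{m-1}W_l(2\pi j/m)^4=|h_l|^4+\frac{|h_{l+1}|^4}{1152}+\frac18|h_l^2-\bar h_lh_{l+1}|^2.\tag{10}$$

Consequently, whenever $\|h\|=\tilde O(r)$,

$$\Psi(h)=mV(h)+\tilde O(r^6),\qquad V(h)=\sum_{l\le n}a_l(|h_l|^2-r^2)^2+\frac18\sum_{l<n}|h_l^2-\bar h_lh_{l+1}|^2.\tag{11}$$

The zero set of $V$ is the orbit of $(r,\dots,r)$ under the rotations $R_\alpha h=(e^{i3^l\alpha}h_l)_l$. This curve is the floor of our valley.

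Let $\mathcal D=\{h:\text{all }|h_l|\le2r\}$. For $h\in\mathcal D$, let $X(h)$ be the point with hub variables $h$, spokes $y_s=y^*(W_s)$, and $u=0$, $d=0$. Then

$$F(X(h))=F_c+\Psi(h)+\Gamma r^{-2}(\operatorname{Re}h_0)^2.\tag{12}$$

Let $h^\circ$ minimize $\Psi$ on $\mathcal D$. By (11), both $\Psi(h^\circ)$ and $V(h^\circ)$ are $\tilde O(r^6)$, so $|h_0^\circ|/r-1$ is negligible. Define $X_0=X(R_\alpha h^\circ)$, with $\alpha$ chosen so that $\arg h_0=\pi/4$. Then $F(X_0)=F_c+\tilde O(r^5)$.

Finally, give the spring from pose $i$ to pose $i+1$ the offset $\phi_{i+1}-\phi_i$, evaluated at $X_0$. These offsets are $O(r)$, and in (8) they affect only $F_c$ and $T$. Now $X_0$ is the odometry initialization, and the instance is tame.

## V. Lower Bound Analysis

Let $\mathcal L=\{X\in\mathcal U:F(X)\le F(X_0)\}$. We will establish four facts:

1. The set $\mathcal L$ is a thin valley in which the gears cannot slip.
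2. Apart from the drive, the valley is almost flat.
3. The gradient stays above $\varepsilon$ until stage $0$ has turned.
4. Every step uses up an amount of the gap proportional to its squared length.

We begin with the shape of the valley.

**Lemma 3.** *We have $F^\star=\inf_{\mathcal L}F$. On $\mathcal L$, all coordinates are $\tilde O(r)$ and $0.99r\le|h_l|\le1.01r$ for $l\le n$. Moreover, $\arg h_{l+1}-3\arg h_l$ is within $0.1$ of $2\pi\mathbb Z$ for $l<n$.*

*Proof:* Appendix B shows that every point with $F\le F(X_0)$ lies in $\mathcal U$ after negating some poses. This gives the first claim.

On $\mathcal U$, the quantities $y_s$ and $W_s$ are bounded by an absolute constant. Hence $\tau(y_s-W_s)^2+q(y_s)\ge c(y_s^4+W_s^4)$ for an absolute $c>0$. On $\mathcal L$ we have $\Phi\le\tilde O(r^5)$, so

$$\sum_s(y_s^4+W_s^4)\le\tilde O(r^2)\|h\|^2+\tilde O(r^5).$$

By (10), $\|h\|^4\le\tilde O(1)\sum_sW_s^4$. It follows that $\|h\|$ and all $y_s$ are $\tilde O(r)$.

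Now (11) gives $\Phi\ge\Psi\ge mV-\tilde O(r^6)$. By (8), each of $A$, $T$ and $V$ is $\tilde O(r^5)$. This bounds $u$ and $d$. It also shows that $|h_l|^2/r^2-1$ and $(h_l^2-\bar h_lh_{l+1})/r^2$ are negligible, which gives the remaining claims. ∎

The error in (11) can be far larger than the slope of the valley. The next lemma shows that this error is almost constant along the valley.

**Lemma 4.** *For $h\in\mathcal D$ and all $\alpha$,*

$$\Big|\frac{d}{d\alpha}\Psi(R_\alpha h)\Big|\le2\cdot3^n\varepsilon^2,\qquad|\Psi(R_\alpha h)-\Psi(h)|\le N\varepsilon^2.$$

*Furthermore, $\Gamma/3\le F(X_0)-F^\star\le\Gamma$.*

*Proof:* The rotation $R_\alpha$ replaces $W_l(\theta)$ by $W_l(\theta+3^l\alpha)$. Thus $\Psi(R_\alpha h)$ is a constant plus $\sum_lf_l(3^l\alpha)$, where

$$f_l(\theta)=\sum_{j=0}^{m-1}E\big(W_l(\theta+2\pi j/m)\big).$$

Write $E(t)=\sum_pE_pt^p$, with $|E_p|\le C^p$. If $3p<m$, then $W_l^p$ is a trigonometric polynomial of degree less than $m$. Its sum over the $m$ shifted angles is therefore independent of $\theta$. Since $|W_l|,|W_l'|\le3r$,

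$$|f_l'|\le m\sum_{p\ge m/3}p\,(3Cr)^p\le(C'r)^{m/3}\le r^{m/4}=\varepsilon^2.$$

Both estimates follow, the second because $f_l$ has period $2\pi/m$.

By Lemma 3, $F^\star\ge F_c+\Psi(h^\circ)$. The drive at $X_0$ lies between $0.49\Gamma$ and $0.52\Gamma$, and $N\varepsilon^2/\Gamma$ is negligible. By (12), the gap is at most $\Gamma$. Rotating to $\arg h_0=\pi/2$ removes the drive and changes $\Psi$ by at most $N\varepsilon^2$, so the gap is at least $\Gamma/3$. ∎

Next, we locate the points at which an algorithm may stop.

**Lemma 5.** *If $X\in\mathcal L$ and $\|g(X)\|\le\varepsilon$, then every real argument $\alpha_0$ of $h_0$ satisfies $|\alpha_0-\pi/4|>\pi/6$.*

*Proof:* Euler's identity gives $4\|d\|^2\le2T=\langle d,\nabla_dF\rangle\le\varepsilon\|d\|$. Hence $\|d\|\le\varepsilon$ and $\|\nabla_\phi T\|=\tilde O(\varepsilon^2)\le\varepsilon$. By (8), $\|\nabla\Phi\|\le2\varepsilon$.

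Let dots denote derivatives along $R_\alpha h$ at $\alpha=0$. Using the formula for $E'$,

$$\dot\Psi-\Gamma\frac{|h_0|^2}{r^2}\sin2\alpha_0=\sum_{\text{hub sites }v}\frac{\partial\Phi}{\partial y_v}\dot y_v+\sum_s2\tau\big(y_s-y^*(W_s)\big)\dot W_s.$$

Convexity of $q$ gives $2\tau|y_s-y^*(W_s)|\le|\partial\Phi/\partial y_s|$. At stage $l$ we have $|\dot W_s|\le3^{l+1}r$ and $|\dot h_l|\le2\cdot3^lr$. Therefore $\sum\dot y_v^2+\sum\dot W_s^2\le12m9^nr^2$.

By Cauchy–Schwarz, the right side has absolute value at most $7\sqrt m\,3^nr\varepsilon$. Lemma 4 then gives

$$\Gamma\frac{|h_0|^2}{r^2}|\sin2\alpha_0|\le8\sqrt m\,3^nr\varepsilon=0.4\,\Gamma.$$

Thus $|\sin2\alpha_0|<1/2$, which implies the claim. ∎

The Gauss–Newton matrix omits the negative stiffness of the struts. The model therefore sees positive curvature along the flat valley, and this keeps the steps short.

**Lemma 6.** *Let $X\in\mathcal L$, and let $S$ satisfy $S^\top HS\le-g^\top S$. Then $X^+=\operatorname{Exp}_X(S)$ lies in $\mathcal L$, and*

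$$4\big(F(X)-F(X^+)\big)\ge S^\top HS\ge\max\Big\{3\|S\|^2,\ \frac m{360}|h_n^+-h_n|^2\Big\}.$$

*Proof:* We first examine the origin, where every pose is $(0,0)$. By (8), $g(0)=0$. The anchor springs give $H(0)\succeq4I$.

We claim that $\nabla^2F(0)\preceq H(0)$. The difference is the sum over edges of $\sum_a(\Omega\mathbf e)_a\nabla^2e_a$. On a spring, only $e_0$ can be nonzero at the origin, and $e_0$ is affine. On the two edges of a strut, $\Omega\mathbf e=[0,-45,0]^\top$. Their components $e_1$ sum to $-2\psi\cot\psi=-2+\frac23\psi^2+\cdots$ by Appendix A. Each strut thus contributes $-60\nabla\psi\nabla\psi^\top$, proving the claim.

By Lemma 3, $\|g(X)\|=\tilde O(r)$ and $H(X)=H(0)+\tilde O(r)\succeq3I$. Hence $\|S\|\le\|g\|/3=\tilde O(r)$, and $X^+\in\mathcal U$. On the segment from $0$ to $S$, the Hessian of $F\circ\operatorname{Exp}_X$ is $\nabla^2F(0)+\tilde O(r)$. Taylor's theorem gives

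$$F(X^+)-F(X)\le g^\top S+\tfrac12S^\top HS+\tilde O(r)\|S\|^2\le-\tfrac14S^\top HS.$$

In particular, $X^+\in\mathcal L$.

Each spring contributes at least $2w(\psi^+-\psi)^2$ to $S^\top HS$. By (6), each link from a hub site $v$ to a spoke of its own stage contributes at least

$$2(0.9-\tfrac1{12})(y_v^+-y_v)^2\ge1.6\,(y_v^+-y_v)^2.$$

There are $m$ such links for each hub site of stage $n$, and $1.6/24^2=1/360$. ∎

These lemmas combine to give our main result.

**Theorem 1.** *Let $\varepsilon$, $m$ and $n$ satisfy (5). Then there is a tame instance with $N=2(n+1)(m+2)+1$ poses, initialized by odometry, with $\Gamma/3\le F(X_0)-F^\star\le\Gamma$. For every Gauss–Newton sequence from $X_0$, the inequality $\|g(X_K)\|\le\varepsilon$ implies*

$$K\ \ge\ 10^{-8}\,\frac{\Gamma}{\varepsilon^2}\ \ge\ 10^{-8}\,\frac{F(X_0)-F^\star}{\varepsilon^2}.$$

*Proof:* Take the instance of Section IV. By Lemmas 4 and 6, the sequence stays in $\mathcal L$ and

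$$\sum_kS_k^\top H_kS_k\le4\Gamma.$$

Thus $\|S_k\|^2=\tilde O(r^5)$, and each step changes each $h_l/r$ negligibly. We can therefore choose real arguments $\alpha_l^{(k)}$ of $h_l^{(k)}$ that change by less than $0.1$ per step.

By Lemma 3, $\alpha_{l+1}^{(k)}-3\alpha_l^{(k)}$ stays within $0.1$ of one fixed multiple of $2\pi$. The total turns $D_l=|\alpha_l^{(K)}-\alpha_l^{(0)}|$ hence satisfy $D_{l+1}\ge3D_l-0.2$. Lemma 5 gives $D_0>\pi/6$, so

$$D_n\ge3^n(D_0-0.1)\ge0.4\cdot3^n.$$

Each step has $|h_n^{(k+1)}-h_n^{(k)}|\ge\frac r2|\alpha_n^{(k+1)}-\alpha_n^{(k)}|$. By Cauchy–Schwarz and Lemma 6,

$$(0.2\cdot3^nr)^2\le K\sum_{k<K}|h_n^{(k+1)}-h_n^{(k)}|^2\le\frac{1440\,K\Gamma}{m}.$$

Since $m9^nr^2=\Gamma^2/(400\varepsilon^2)$, we obtain $K\ge\Gamma/(1.44\cdot10^7\varepsilon^2)$. ∎

**Corollary 1.** *The instance in Theorem 1 can be chosen in either of the following ways.*

*(a) For fixed $\delta\in(0,1]$ and all small $\varepsilon$, it has $O(\delta^{-1}\log(1/\varepsilon))$ poses and gap in $[\varepsilon^\delta,1]$. Hence $K\ge10^{-8}\varepsilon^{-2+\delta}$.*

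*(b) For all small $\varepsilon$, it has at most $\log^2(1/\varepsilon)$ poses and gap at most $1$, and $K\ge\varepsilon^{-2}/\log^{C}(1/\varepsilon)$ for an absolute constant $C$.*

*Proof:* Take $n=\lfloor\log_3(r^4/\varepsilon)\rfloor$, so that the gap lies between $r^5$ and $20\sqrt m\,r^5$.

For (a), take $m=\lceil40/\delta\rceil$. Then $r^5\ge\varepsilon^\delta$.

For (b), take $m=\lfloor4\log(1/\varepsilon)/(C_0\log\log(1/\varepsilon))\rfloor$. For small $\varepsilon$, we have $N\le\log^2(1/\varepsilon)$ and $\log^{-3C_0}(1/\varepsilon)\le r\le\log^{-2C_0}(1/\varepsilon)$.

In both cases, (5) holds and $n\ge2$ when $\varepsilon$ is small. ∎

In part (a), the bound is $2^{\Omega(\delta N)}$. Every free pose has $O(1/\delta)$ neighbors, so on $\mathcal L$ we have $3I\preceq H\preceq O(1/\delta)I$ and $\|\nabla^2F\|=O(1/\delta)$. The slow convergence thus occurs with bounded curvature and well-conditioned linear systems.

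## VI. Upper Bound Analysis

We now show that much smaller graphs cannot behave in this way. In this section, $C$ denotes constants depending only on $\rho'$ and $\Delta_0$, and $\varepsilon\le1/3$.

**Remark 1.** Theorem 2 of [1] asserts that the gradient is Lipschitz on compact sets. This fails at residual rotations of $180^\circ$. For one edge with identity measurement and $\Omega=I$, the objective at $d=0$ is $\frac12\langle\phi\rangle^2$, which has a corner at $\phi=\pi/2$. We use (3) in place of that theorem.

**Lemma 7.** *On a tame instance, all RTR iterates have $F$, $\|g\|$ and every $|d_i|$ at most $N^C$. Each accepted step decreases $F$ by at least $N^{-C}\varepsilon\|g_k\|$. The number of rejected steps is at most the number of accepted steps plus $C\log(N/\varepsilon)$.*

*Proof:* Tameness gives $F(X_0)\le N^C$, and RTR never increases $F$. The odometry residuals are therefore at most $N^C$. By (1), $|d|$ is subadditive under $\boxplus$, so every $|d_i|\le N^C$.

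If $\|S\|\le1/2$, then on the branch active at $X_k$ the step keeps every $|\psi_{ij}-p_{ij}\pi|\le\pi/2+1<\pi$. The first and second derivatives of that branch are at most $N^C$ there. By (3), for some $L=N^C\ge\max\{1,1/\Delta_0\}$,

$$F(\operatorname{Exp}_{X_k}(S))\le F(X_k)+g_k^\top S+\tfrac L2\|S\|^2,\qquad0\preceq H_k\preceq LI.$$

The tCG step achieves at least the Cauchy decrease $\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/L\}$ in the model [2], [16]. If $\|g_k\|>\varepsilon$ and $\Delta_k\le\varepsilon/(2L)$, it follows that $1-\rho_k\le L\Delta_k/\varepsilon\le1/2$. The radius is then not reduced.

Hence $\Delta_k\ge\varepsilon/(8L)$ throughout, and each accepted step decreases $F$ by at least $\rho'\varepsilon\|g_k\|/(16L)$. A rejection divides the radius by $4$, and an acceptance at most doubles it. This gives the last claim. ∎

The improvement over $\varepsilon^{-2}$ comes from the scarcity of objective values at which the gradient can be small.

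**Lemma 8.** *For a tame instance and $\gamma\ge\varepsilon$, the set*

$$\{F(X):\text{all }|d_i|\le N^C,\ \|g(X)\|\le\gamma\}$$

*is covered by at most $B$ intervals of total length at most $B\gamma$, where $B=(N\log(1/\varepsilon))^{O(N)}$.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *For $N\ge2$ and $\varepsilon\le1/3$,*

$$K(N,\varepsilon)\le\min\big\{N^C\varepsilon^{-2},\ (N\log(1/\varepsilon))^{CN}\varepsilon^{-1}\big\}.$$

*Proof:* The first bound follows directly from Lemma 7.

For the second, let $\gamma=2^j\varepsilon$ with $j\ge1$, and consider the accepted iterations with $\gamma/2<\|g_k\|\le\gamma$. By Lemma 7, their objective values are separated by at least $N^{-C}\varepsilon\gamma/2$. By Lemma 8, there are at most $B+2N^CB/\varepsilon$ of them. Only $O(\log(N/\varepsilon))$ values of $j$ occur. Summing over $j$ and adding the rejected steps gives the result. ∎

The two bounds determine the exponent in Problem 1 on either side of a narrow window.

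**Theorem 3.** *Let $N=N(\varepsilon)$ and $\varepsilon\to0$. Then*

$$K(N,\varepsilon)=\begin{cases}\varepsilon^{-1+o(1)}&\text{if }N\to\infty\text{ and }N=o\Big(\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),\\[3mm]\varepsilon^{-2+o(1)}&\text{if }N/\log(1/\varepsilon)\to\infty\text{ and }N=\varepsilon^{-o(1)}.\end{cases}$$

*Proof:* Theorem 2 gives both upper bounds.

For the first lower bound, apply Theorem 1 with $n=2$ and any fixed $m>32$. This gives $\Omega(\varepsilon^{-1+8/m})$ iterations with $6m+13$ poses, and $m$ is arbitrary.

For the second, apply Corollary 1(a) with arbitrarily small fixed $\delta$. ∎

## VII. Conclusion

The order $(F(X_0)-F^\star)/\varepsilon^2$ in the bound of Warke et al. is attained on well-conditioned pose graphs of logarithmic size. No choice of damping, radius rule or inner solver that respects (4) avoids it. On tame graphs with $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ poses, the exponent for RTR improves to $1$, and no smaller exponent holds for all fixed sizes.

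These are worst-case results for very small tolerances. They do not address typical random noise, chordal initialization, or methods that use the exact Hessian. Nor do they show that finding a stationary point is hard for every algorithm, since the origin is stationary in our instances. Closing the $\log\log(1/\varepsilon)$ gap in Theorem 3 remains open.

## Appendix A. Algebraic Derivations

**Exponential map.** Differentiating (1) shows that left multiplication by $(\phi,d)^{-1}$ sends the tangent vector $(\sigma,s)$ to $(\sigma,e^{-i\phi}(s+i\sigma d))$. The exponential at the identity multiplies the second component by $\operatorname{sinc}\sigma$. Composing on the left with $(\phi,d)$ gives the dual part $s\operatorname{sinc}\sigma+id\sin\sigma+e^{-i\sigma}d$, as in (2).

**Proof of Lemma 1.** The two edges see the relative poses $(\pm\psi,\pm\eta)$.

For a spring, the arguments of $\operatorname{Log}$ are $(\pm\psi-\zeta,\pm e^{-i\zeta}\eta)$. The contribution to $F$ is

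$$w(\psi^2+\zeta^2)+\tfrac w2\big(\operatorname{sinc}^{-2}(\psi-\zeta)+\operatorname{sinc}^{-2}(\psi+\zeta)\big)|\eta|^2.$$

For a strut, the arguments are $(\pm\psi,\pm\eta-e^{\mp i\psi})$. Writing $\eta/\operatorname{sinc}\psi=\xi_1+i\xi_2$, the residuals are

$$[\pm\psi,\ \pm\xi_1-\psi\cot\psi,\ \pm(\xi_2+\psi)]^\top.$$

The contribution is $(30-\kappa)\psi^2+45\psi^2\cot^2\psi+45\xi_1^2+\xi_2^2$. Finally, $45\psi^2\cot^2\psi=45-30\psi^2+q(\psi)$. ∎

**Identity (10).** Since $m>12$, the average of $W_l^4$ over the $m$ angles is its constant Fourier coefficient. For $W=\operatorname{Re}(ae^{i\theta}+be^{3i\theta})$, that coefficient is

$$\tfrac38|a|^4+\tfrac38|b|^4+\tfrac32|a|^2|b|^2+\tfrac12\operatorname{Re}(a^3\bar b).$$

With $a=h_l$ and $b=-h_{l+1}/6$, three times this expression is

$$\tfrac98|h_l|^4+\tfrac1{1152}|h_{l+1}|^4+\tfrac18|h_l|^2|h_{l+1}|^2-\tfrac14\operatorname{Re}(h_l^3\bar h_{l+1}).$$

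This is the expansion of the right side of (10).

## Appendix B. Localization of the Sublevel Set

Let $X$ be any point with $F(X)\le F(X_0)$. We show that every $\sin\phi_i$ is negligible. This places $X$ in $\mathcal U$ after negating some poses.

By (2), a spring always contributes at least

$$\tfrac w2\big(\sin^2(\psi-\zeta)+\sin^2(\psi+\zeta)\big)\ge w\sin^2\psi-w|\zeta|.$$

For a strut, we may negate the relative pose so that $|\psi|\le\pi/2$. We have $q\ge3\psi^4$, $\kappa\le6$ and $\psi^2\le\sin^2\psi+\psi^4/3$. By Lemma 1, the strut therefore contributes at least $45-\kappa\sin^2\psi+\sin^4\psi$.

Define real vectors $\beta^1_i=\frac12\sin2\phi_i$ and $\beta^2_i=\frac12(1-\cos2\phi_i)$. Both vanish at the anchor, and

$$\sin^2(\phi_j-\phi_i)=(\beta_j^1-\beta_i^1)^2+(\beta_j^2-\beta_i^2)^2.\tag{13}$$

For any such vector $\beta$, define $u$, $y$, $h$ and $W$ by the same linear formulas as for $\phi$. The coefficient matching in Lemma 2 is an identity between quadratic forms, so

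$$\sum_{\text{springs}}w(\beta_j-\beta_i)^2-\sum_{\text{struts}}\kappa(\beta_j-\beta_i)^2=A(u)+\tau\sum_s(y_s-W_s)^2+\tilde O(r^2)\|h\|^2.$$

For $\beta^1$ and $\beta^2$, we have $\|h\|=\tilde O(1)$. Summing the edge bounds gives

$$F(X)\ge45m(n+1)-\tilde O(r)+\sum_{\beta\in\{\beta^1,\beta^2\}}\Big(A(u)+\sum_s\big(\tau(y_s-W_s)^2+y_s^4\big)\Big).$$

On the other hand, $F(X_0)=45m(n+1)+\tilde O(r^2)$. Thus $u$, $y_s$ and $W_s$ are negligible for both vectors. By (9), so are the hub variables. Hence $\beta^1$ and $\beta^2$ are negligible, and applying (13) with the anchor proves the claim. ∎

## Appendix C. Near-Critical Values

We use Bézout's inequality in the following form: a square polynomial system has at most as many nondegenerate solutions as the product of its degrees.

**Lemma 9.** *Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^\nu$, with $D\ge2$, and let $R,\gamma>0$. Then $\{P(x):\|x\|\le R,\ \|\nabla P(x)\|\le\gamma\}$ is covered by at most $(2D)^\nu$ intervals of total length at most $8\nu R\gamma(2D)^\nu$.*

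*Proof:* Let $Q_v(x)=\|\nabla P(x)\|^2/\gamma^2+\|x-v\|^2/R^2$. By Sard's theorem, we can choose $\|v\|\le R/10$ so that $2v/R^2$ is a regular value of both

$$x\mapsto\nabla Q_0(x)\qquad\text{and}\qquad(x,\mu)\mapsto\nabla Q_0(x)-\mu\nabla P(x).$$

The open set $O=\{Q_v<4\}$ contains all the points under consideration. On $O$, we have $\|\nabla P\|\le2\gamma$ and $\|x-v\|\le2R$.

Each component of $O$ contains a local minimum of $Q_v$, and all critical points of $Q_v$ are nondegenerate. By Bézout's inequality there are at most $(2D)^\nu$ components. Thus $P(O)$ is a union of at most that many intervals.

The set $\mathcal C=\{(x,\mu):x\in O,\ \nabla Q_v(x)=\mu\nabla P(x)\}$ is a smooth curve. For each regular value $t\in P(O)$, the minimum of $Q_v$ on $\{P=t\}$ is attained in $O$ and gives a point of $\mathcal C$. Therefore

$$|P(O)|\le\int_{\mathcal C}|dP|\le2\gamma\sum_{i=1}^\nu\int_{\mathcal C}|dx_i|.$$

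For almost every $a$, the hyperplane $x_i=a$ meets $\mathcal C$ transversally, and hence in at most $(2D)^\nu$ points. Since $x_i$ ranges over an interval of length at most $4R$, each integral is at most $4R(2D)^\nu$. ∎

*Proof of Lemma 8:* Take all $\phi_i\in[-\pi,\pi]$. The active branch is determined by the signs of $O(N^2)$ affine functions of $N-1$ angles. Since $J$ affine functions on $\mathbb R^\nu$ have at most $(2J+1)^\nu$ sign patterns, only $N^{O(N)}$ branches occur.

Cover the region by $N^{O(N)}$ cubes of half-side $1/10$. Fix a cube and a branch $F_p$ that is active somewhere in it. On the complex polydisc of radius $1/2$ about the center of the cube,

$$|\psi_{ij}-p_{ij}\pi|\le\pi/2+1.2<3.$$

Thus $F_p$ is holomorphic and bounded by $N^{O(1)}$ there. By Cauchy's estimates, its Taylor polynomial $P$ of total degree $D$ approximates its value and gradient on the cube to within $N^{O(1)}2^{-D}$. Choose $D=O(\log(N/\varepsilon))$ so that both errors are at most $\varepsilon$.

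Wherever this branch is active in the cube and $\|g\|\le\gamma$, we have $\|\nabla P\|\le2\gamma$ and $|F-P|\le\gamma$. Apply Lemma 9 about the center of the cube, with $\nu=3(N-1)$, $R=\sqrt\nu$ and gradient bound $2\gamma$. Enlarge each resulting interval by $\gamma$ on both sides. Taking the union over cubes and branches gives

$$B=N^{O(N)}(2D)^{3N}=(N\log(1/\varepsilon))^{O(N)}.\qquad∎$$

## References

[1] W. D. Warke, J. H. Ramos, P. Ganesh, K. M. Brink, and M. T. Hale. Technical report: Pose graph optimization over planar unit dual quaternions: Improved accuracy with provably convergent Riemannian optimization. arXiv:2404.00010, 2024.

[2] N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 39, 2019.

[3] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 202, 2023.

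[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20, 2010.

[5] Y. Diouane, M. L. Habiboullah, A. Khouna, and D. Orban. Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238, 2026.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

[7] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

[8] N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

[9] L. Carlone. A convergence analysis for pose graph optimization via Gauss–Newton methods. In *Proc. IEEE ICRA*, 2013.

[10] S. Ding, R. Chen, M. Cao, and Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655, 2026.

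[11] F. H. Kong, J. Zhao, L. Zhao, and S. Huang. Analysis of minima for geodesic and chordal cost for a minimal 2D pose-graph SLAM problem. arXiv:1911.05734, 2019.

[12] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 28, 2013.

[13] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 56, 2014.

[14] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

[15] D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

[16] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 20, 1983.
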